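# Sharp Wishart–Stein Bounds for the Multivariate Satterthwaite Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the total variation distance from a sum of independent $d\times d$ Wishart matrices with unequal scale matrices to the Wishart family. Its order is an explicit sum of two terms, one for the non-proportionality of the scale matrices and one for the dispersion of their sizes. A moment-matched Wishart law attains this order. The estimate is non-asymptotic and holds for $d$ up to a constant fraction of the effective degrees of freedom. Its constants are absolute if every summand has at least $2d$ degrees of freedom, or if the scale matrices are proportional; otherwise they depend on one condition number. We obtain sharp rates and dimension thresholds for pooled covariance matrices, Gaussian time series and repeated-measures designs.

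## 1. Introduction

The approximation of Welch (1938) and Satterthwaite (1946) treats a linear combination of independent mean squares as a single mean square with adjusted degrees of freedom. Its multivariate form replaces a sum of independent Wishart matrices by one Wishart matrix. It was proposed by Tan and Gupta (1983), and it underlies the multivariate Behrens–Fisher tests of Nel and van der Merwe (1986) and Krishnamoorthy and Yu (2004). These papers choose the degrees of freedom in different ways. We ask when any choice is accurate, and how the answer depends on the dimension.

In the scalar case, Zhang (2005) bounded the density error of cumulant-matched chi-square approximations. Bailly, Rapin, Swan and von Sachs (2026) used Stein's method to obtain explicit upper bounds in the Wasserstein, Zolotarev and Kolmogorov distances. Their paper is our starting point. For sums of Wishart matrices it treats only the trace. The closest work on the full matrix is by Bailly, Gaunt, Ouimet, Richards and von Sachs (2026), whose Proposition 4.3 bounds the error from above. Their Stein factors require test functions with a number of derivatives proportional to $d$.

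Sharp thresholds in total variation are known for Gaussian targets. A Wishart matrix with $\nu$ degrees of freedom is asymptotically Gaussian precisely when $d^3/\nu\to0$ (Jiang and Li, 2015; Bubeck et al., 2016). Eldan and Mikulincer (2020) and Brennan et al. (2022) treat sums with scalar weights. Passing through a Gaussian law gives no information once $d^3$ exceeds $\nu$. We therefore compare the two laws directly.

We use the following notation. The space of real symmetric $d\times d$ matrices is $\mathcal S_d$, and $\nabla$ is the gradient on $\mathcal S_d$ for the trace inner product. The Hilbert–Schmidt norm of a matrix or tensor is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. The Wishart law $\mathcal W_d(r,\Theta)$ has mean $r\Theta$. For integer $r$ we allow $r<d$ and singular $\Theta$. Equality in law is written $\cong$. The constants $c,C$ are absolute, while $c_\kappa,C_\kappa$ depend only on $\kappa$; all may change from line to line. If $X,Y$ have densities $f,g$ with respect to some measure, then
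$$d_{\rm TV}(X,Y)=\tfrac12\int|f-g|\ \le\ d_{\rm H}(X,Y)=\Big(\int(\sqrt f-\sqrt g)^2\Big)^{1/2}\le\sqrt2 .$$
The distance from $X$ to the Wishart family is
$$\mathcal D(X):=\inf\{d_{\rm TV}(X,U'):\ U'\sim\mathcal W_d(r,\Theta),\ r\in[d,\infty),\ \Theta\succ0\}.$$

Let $W$ be a sum of independent matrices with laws $\mathcal W_d(n_k,\Sigma_k)$, $1\le k\le K$. Here the $n_k$ are positive integers, $\Sigma_k\succeq0$, and $M:=\sum_kn_k\Sigma_k\succ0$. Define
$$\nu:=\frac{d^2}{\sum_kn_k(\operatorname{tr}M^{-1}\Sigma_k)^2},\qquad B_k:=\nu M^{-1/2}\Sigma_kM^{-1/2},\qquad b_k:=\frac{\operatorname{tr}B_k}{d},$$
and let $U\sim\mathcal W_d(\nu,M/\nu)$. For $d=1$ this is Satterthwaite's approximation. Put $\Delta:=\Delta_2+\Delta_3$, where
$$\Delta_2:=\frac1\nu\Big\|\sum_kn_kB_k\otimes B_k-\nu I\otimes I\Big\|,\qquad \Delta_3:=\Big(\frac d\nu\Big)^{3/2}\sum_kn_kb_k(b_k-1)^2 .$$
The term $\Delta_2$ vanishes exactly when the $\Sigma_k$ are proportional. Our main result is
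$$\mathcal D(W)\asymp d_{\rm TV}(W,U)\asymp d_{\rm H}(W,U)\asymp\min\{1,\Delta\}\qquad\text{for }\nu\ge C_\kappa d. \tag{1.1}$$
The constants depend only on a number $\kappa\ge1$ such that
$$\lambda_{\max}(B_k)\le\kappa\,\lambda_{\min}(B_k)\quad\text{for every $k$ with }n_k<2d. \tag{1.2}$$
The number of summands and their relative sizes are unrestricted. Summands with $n_k\ge2d$ may have arbitrary scale matrices, which need not commute or be invertible. By (1.1), no other Wishart parameters improve on $U$ by more than a constant factor. We also show that $\mathcal D(W)\to1$ whenever $\Delta\to\infty$.

The proof does not solve a Stein equation. We bound the Hellinger distance by the $L^2$ norm of a Stein discrepancy, and we estimate this norm by substituting a complex random matrix for the gradient. The substitution rests on the Paley–Wiener isometry for symmetric cones (Faraut and Korányi, 1994, Chapter XIII); Chételat and Wells (2019) use a related Fourier transform. We borrow three further ideas. Cancellation by variance matching comes from the scalar proof of Bailly, Rapin, Swan and von Sachs (2026). Distributing derivatives over independent summands is used by Bobkov et al. (2014). The cubic test statistic follows Bubeck et al. (2016).

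Section 2 sets up the method, and Section 3 proves (1.1). Section 4 treats statistical examples, and Section 5 lists open questions. Appendix A contains the proofs for Section 2.

## 2. Transform-based Wishart–Stein's method on the positive definite cone

Write $e_S(X):=\exp(-\operatorname{tr}(SX)/2)$. For a random matrix $X\succeq0$, define the Stein discrepancy
$$\Psi_X(S):=\frac{\mathbb E[\{(I+S)X-\nu I\}\,e_S(X)]}{\mathbb E[e_S(X)]},\qquad S\succ0 .$$
It vanishes when $X\sim\mathcal W_d(\nu,I)$. This is the Stein–Haff identity (Haff, 1979) for exponential test functions. We measure its size as follows.

**Definition 2.1.** A random matrix $R$ *represents* a matrix-valued function $\Phi$ at $X$ if
$$\mathbb E[R\,e_S(X)]=\Phi(S)\,\mathbb E[e_S(X)]\quad\text{for all }S\succ0.$$
We write $\|\Phi\|_X$ for the infimum of $(\mathbb E\|R\|^2)^{1/2}$ over such $R$.

One may always replace $R$ by $\mathbb E[R\mid X]$. Hence $\|\cdot\|_X$ depends only on the law of $X$ and satisfies the triangle inequality.

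**Proposition 2.2 (Transfer principle).** *Let $\nu>d+1$, and let $U\sim\mathcal W_d(\nu,I)$ have density $g$. If $X\succeq0$ has a density $f$ that is $C^1$ on the open cone, then*
$$d_{\rm H}(X,U)^2\le\frac{\mathbb E\|\nabla\log(f/g)(X)\,X\|^2}{\nu-d-1}. \tag{2.1}$$
*If $f$ is $C^1$ on all of $\mathcal S_d$, with $f$ and $\nabla f$ bounded, then*
$$d_{\rm H}(X,U)\le\frac{\|\Psi_X\|_X}{2\sqrt{\nu-d-1}}. \tag{2.2}$$

To estimate $\|\cdot\|_X$, fix the integers
$$p:=\max\{40,\lfloor(d-1)/2\rfloor\},\qquad m:=d+1+2p,\qquad q:=\lfloor p/4\rfloor .$$
All three lie between $cd$ and $Cd$, and $m\le2d$ when $d\ge81$.

**Lemma 2.3.** *Let $V\sim\mathcal W_d(m,I)$. There exist a centred complex symmetric random matrix $\mathsf S$ and a linear map $P\mapsto P^\sharp$, defined on polynomials of degree at most $q$, such that*
$$\mathbb E[P^\sharp(V)e_S(V)]=P(S)\,\mathbb E[e_S(V)]\quad(S\succeq0),\qquad \mathbb E|P^\sharp(V)|^2=\mathbb E|P(\mathsf S)|^2 .$$
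*Moreover, $\|\operatorname{tr}(H\mathsf S)\|_{L^{2l}}\le C\sqrt{l/m}\,\|H\|$ for $H\in\mathcal S_d$ and integers $1\le l\le q$.*

A finite sum of independent matrices with laws $\mathcal W_d(m,L_j)$ is said to have *strength* $\omega>0$ if
$$m\sum_j\operatorname{tr}(L_jHL_jH)\ge\omega\|H\|^2\quad\text{for all }H\in\mathcal S_d .$$

**Proposition 2.4 (Stein factors).** *Let $X\cong V_0+\dots+V_4+Y$, where the terms are independent, $Y\succeq0$, and each $V_a$ has strength $\omega$. Then $X$ has a bounded $C^1$ density on $\mathcal S_d$ with bounded gradient. There also exist independent complex symmetric random matrices $\mathsf S_0,\dots,\mathsf S_4$ with the following properties.*

*(i) If $P$ is a matrix-valued polynomial in five matrices, of total degree at most $q$, then*
$$\|P(S,\dots,S)\|_X^2\le\mathbb E\|P(\mathsf S_0,\dots,\mathsf S_4)\|^2 .$$
*This bound holds for a representative that is a function of $X$ and is linear in $P$.*

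*(ii) For each $a$, $\big\|\,\|\mathsf S_a\|_{\rm op}\big\|_{L^{2q}}\le C\sqrt{d/\omega}$.*

*(iii) For $l\le4$ and deterministic complex matrices $X^0_\alpha,\dots,X^l_\alpha$,*
$$\mathbb E\Big\|\sum_\alpha X^0_\alpha\mathsf S_1X^1_\alpha\cdots\mathsf S_lX^l_\alpha\Big\|^2\le C\omega^{-l}\Big\|\sum_\alpha X^0_\alpha\otimes\dots\otimes X^l_\alpha\Big\|^2 .$$

The tensors in (iii) will be bounded with one auxiliary norm. For a finite family $X=(X_i)$ of scalars, matrices or tensors, set
$$[X]:=\Big(\sum_{i,j}|\langle X_i,X_j\rangle|^2\Big)^{1/4}.$$
This is the Schatten 4-norm of the matrix with columns $X_i$. The Cauchy–Schwarz inequality gives
$$[X]^2\le\sum_i\|X_i\|^2,\qquad [X\otimes Y]\le[X]\max_i\|Y_i\|,\qquad\Big\|\sum_iX_i\otimes Y_i\Big\|\le[X][Y], \tag{2.3}$$
where products of families are taken term by term.

The lower bounds use the inequalities of Carbery and Wright (2001). If $\xi$ is a polynomial of degree at most $l\le8$ in a log-concave random vector, then
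$$\|\xi\|_{L^4}\le C\|\xi\|_{L^1},\qquad \mathbb P[|\xi|\le u]\le C\big(u/\|\xi\|_{L^2}\big)^{1/l}\quad(u>0). \tag{2.4}$$

**Lemma 2.5.** *Let $U'\sim\mathcal W_d(r,\Theta)$ with $r\ge d$, and let $P$ be a real polynomial of degree at most three. Then*
$$\big\|\,\|U'-r\Theta\|_{\rm op}\big\|_{L^4}\le C\|\Theta\|_{\rm op}\sqrt{rd},\qquad \|P(U')\|_{L^4}\le C\|P(U')\|_{L^2},$$
$$\operatorname{Var}P(U')\le Cr\|\Theta\|_{\rm op}^2\,\mathbb E\|\nabla P(U')\|^2 .$$

## 3. Wishart approximation for sums of independent Wishart matrices

Let $W,U,\nu,\Delta$ be as in the Introduction.

**Theorem 3.1.** *For every $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ such that, if (1.2) holds and $\nu\ge C_\kappa d$, then*
$$c_\kappa\min\{1,\Delta\}\le\mathcal D(W)\le d_{\rm TV}(W,U)\le d_{\rm H}(W,U)\le C_\kappa\min\{1,\Delta\}. \tag{3.1}$$
*Without either assumption,*
$$\mathcal D(W)\ge\max\big\{c\min\{1,\Delta^2\},\ 1-C\Delta^{-1/26}\big\}. \tag{3.2}$$

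All quantities in the theorem are invariant under $W\mapsto AWA^\top$ with $A$ invertible. We may therefore assume that $M=\nu I$. List each $B_k$ exactly $n_k$ times, and let $i,j$ run over this list. Then
$$W=\sum_ix_ix_i^\top,\qquad \sum_iB_i=\nu I,\qquad\sum_ib_i=\sum_ib_i^2=\nu,$$
with independent $x_i\sim N_d(0,B_i)$. Put
$$E_i:=B_i-b_iI,\qquad D_i:=I-B_i,\qquad \varepsilon_i:=1-b_i,\qquad F_i:=D_i\otimes B_i,$$
$$T:=\sum_iB_i\otimes B_i-\nu I\otimes I=-\sum_iF_i,\qquad \gamma:=\frac d\nu,\qquad\beta:=\max_i\|B_i\|_{\rm op}.$$
Thus $\|T\|=\nu\Delta_2$, $\sum_ib_i\varepsilon_i^2=\gamma^{-3/2}\Delta_3$, and $\beta\ge\max_ib_i\ge1$.

The upper bound needs two lemmas. The first shows that $\Delta$ controls every tensor that will appear.

**Lemma 3.2.** *Under (1.2),*
$$[E]^2\le\Delta\nu,\qquad\Big\|\sum_ib_iE_i\Big\|\le\frac{\Delta\nu}{\sqrt d},\qquad\sum_i\|E_i\|^2\le\Delta\nu d, \tag{3.3}$$
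$$\beta\sqrt\gamma\le\kappa\max\{2\sqrt\gamma,(4\Delta)^{1/3}\}+\sqrt\Delta. \tag{3.4}$$
*If also $\beta\sqrt\gamma\le1$, then*
$$[bD]\le2\nu\sqrt{\Delta/d},\qquad[F]\le3\nu\sqrt\Delta,\qquad\Big\|\sum_iD_i\otimes F_i\Big\|\le9\Delta\nu^{3/2}. \tag{3.5}$$

*Proof.* Let $\bar E=\sum_ib_iE_i$. Since the $E_i$ are traceless, the decomposition
$$T=I\otimes\bar E+\bar E\otimes I+\sum_iE_i\otimes E_i \tag{3.6}$$
is orthogonal. Hence $\|T\|^2=2d\|\bar E\|^2+[E]^4$. The Gram matrix of $(E_i)$ has rank at most $d^2$, so its trace is at most $d[E]^2$. This proves (3.3).

If $b_i\ge2$, then $b_i^3\le4b_i\varepsilon_i^2\le4\Delta\gamma^{-3/2}$. If $i$ belongs to a summand with $n_k<2d$, then $\|B_i\|_{\rm op}\le\kappa b_i$. Otherwise $2d\|E_i\|^2\le n_k\|E_i\|^2\le[E]^2$, so $\|B_i\|_{\rm op}\le b_i+\sqrt{\Delta/\gamma}$. This proves (3.4).

Now let $\beta\le\gamma^{-1/2}$. Then $[b\varepsilon]^2\le\beta\sum_ib_i\varepsilon_i^2\le\Delta\gamma^{-2}$. Since $D_i=\varepsilon_iI-E_i$,
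$$[bD]\le\sqrt d\,[b\varepsilon]+\beta[E]\le2\nu\sqrt{\Delta/d}.$$
Next, $F_i=b_iD_i\otimes I+D_i\otimes E_i$ and $\|D_i\|\le\beta\sqrt d\le\sqrt\nu$. Hence $[F]\le\sqrt d\,[bD]+\sqrt\nu\,[E]\le3\nu\sqrt\Delta$.

Variance matching gives $\sum_ib_i\varepsilon_i=0$, and therefore
$$\sum_ib_i^2D_i=-\Big(\sum_ib_i\varepsilon_i^2\Big)I-\bar E+\sum_ib_i\varepsilon_iE_i .$$
Each of these three terms has norm at most $\Delta\nu^{3/2}/d$. Finally,
$$-\sum_iD_i\otimes F_i=I\otimes T+I\otimes\sum_ib_i^2D_i\otimes I+I\otimes\sum_ib_iD_i\otimes E_i+\sum_iE_i\otimes F_i .$$
By (2.3), the four terms have norms at most $1$, $3$, $2$ and $3$ times $\Delta\nu^{3/2}$. ∎

The second lemma finds independent Wishart components inside $W$, even when all the $B_i$ are different.

**Lemma 3.3.** *Assume (1.2), $\Delta\le10^{-5}$ and $m\beta^2\le\nu/1000$. Let $X$ be obtained from $W$ by deleting at most two terms $x_ix_i^\top$. Then $X$ satisfies the hypothesis of Proposition 2.4 with $\omega=\nu/(200\kappa^2)$.*

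*Proof.* Give index $i$ the weight $b_i^2$, so that the total weight is $\nu$. Call $i$ *grouped* if its summand has $n_k\ge m$. Call it *round* if $B_i\succeq b_iI/(2\kappa)$. For $d\ge81$, every index is grouped or round. For $d\le80$, an index that is not round has $\|E_i\|\ge b_i/2$, so by (3.3) such indices weigh at most $320\Delta\nu$ in total. Thus one of the two classes has weight at least $\nu/2$.

Suppose it is the grouped class. From each summand with $n_k\ge m$, form $\lfloor n_k/m\rfloor$ blocks of $m$ indices. The blocks weigh at least $\nu/4$ in total and at most $\nu/1000$ each. After discarding those that contain a deleted index, we can form five disjoint families of blocks, each of weight at least $\nu/25$. If $J$ is the index set of a family, then (2.3) and (3.3) give
$$\begin{aligned}\sum_{i\in J}\operatorname{tr}(B_iHB_iH)&=\sum_{i\in J}\big\{b_i^2\|H\|^2+2b_i\operatorname{tr}(E_iH^2)+\operatorname{tr}(E_iHE_iH)\big\}\\&\ge\big(\nu/25-2\sqrt\nu\,[E]-[E]^2\big)\|H\|^2\ge\nu\|H\|^2/50 .\end{aligned}$$
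So each family has the required strength.

Suppose instead that it is the round class. Order the undeleted round indices by decreasing $b_i$. Cut them into consecutive blocks of size $2m$, ignoring an incomplete last block. Let $\lambda_j$ be the smallest $b_i$ in block $j$. Since $2m\lambda_j^2$ dominates the weight of the next block, complete or not,
$$2m\sum_j\lambda_j^2\ge\nu/2-(2m+2)\beta^2\ge\nu/4 .$$
The $2m\times d$ data matrix of block $j$ has the law of $\sqrt{\lambda_j/(2\kappa)}\,Z+Z'$, with $Z$ standard Gaussian and $Z'$ independent of $Z$. Since $Z'$ has rank at most $d\le m$, there is an orthogonal matrix $O=O(Z')$ such that the first $m$ rows of $OZ'$ vanish. The matrix $OZ$ is again standard Gaussian and independent of $Z'$. The block's contribution to $W$ is therefore a $\mathcal W_d(m,\lambda_jI/(2\kappa))$ matrix plus an independent positive semidefinite matrix.

As $2m\lambda_j^2\le\nu/500$, we can form five disjoint families with $2m\sum\lambda_j^2\ge\nu/25$ in each. Each has strength $\nu/(200\kappa^2)$. ∎

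*Proof of the upper bound in (3.1).* Since $d_{\rm H}\le\sqrt2$, we may assume that $\Delta$, like $\gamma$, is below a small constant depending on $\kappa$. By (3.4), we may then assume that $\beta\sqrt\gamma\le1$ and that Lemma 3.3 applies. We may also assume $\beta\sigma\le1/2$, where $\sigma=C_\kappa\sqrt\gamma$ is the bound in Proposition 2.4(ii). By (2.2), it suffices to prove
$$\|\Psi_W\|_W\le C_\kappa\Delta\sqrt\nu. \tag{3.7}$$

*Step 1: an exact identity.* Put
$$Q_i:=(I+B_iS)^{-1},\qquad G_i:=Q_iB_i,\qquad w_j:=b_j/\nu.$$
Then $G_i=B_i-B_iSG_i$ and $Q_i=I-G_iS$. Under the probability tilted by $e_S(W)$, the $x_i$ are independent and centred with covariances $G_i$. Hence
$$\Psi_W=\sum_i\{(I+S)G_i-B_i\}=\sum_iD_iSG_i .$$
The resolvent identity gives $G_i=Q_jB_i+Q_j(D_i-D_j)SG_i$. Averaging over $j$ with the weights $w_j$ yields
$$\Psi_W=\sum_{i,j}w_jD_iSQ_jB_i+\sum_{i,j}w_jD_iSQ_j(D_i-D_j)SG_i. \tag{3.8}$$
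The terms with $i=j$ in the second sum vanish.

*Step 2: truncation.* Let $t=\lfloor(q-3)/2\rfloor$, so that $t\ge\max\{3,cd\}$. Define
$$G_i^{(l)}:=\sum_{a=0}^{l-1}(-B_iS)^aB_i,\qquad Q_j^{(t)}:=I-G_j^{(t)}S .$$
Let $\Phi$ be the polynomial obtained by inserting $G_i^{(t)}$ and $Q_j^{(t)}$ in (3.8). Every term of $\Psi_W-\Phi$ contains at least one of the remainders
$$G_i-G_i^{(t)}=(-B_iS)^tG_i,\qquad Q_j-Q_j^{(t)}=-(-B_jS)^tG_jS .$$

In such a term, replace the untruncated factors $G_i,G_j$ by $x_ix_i^\top,x_jx_j^\top$. When both occur, $i\ne j$. We therefore obtain a random polynomial whose tilted expectation is the original term. Its degree is at most $2t+3\le q$. Condition on the inserted vectors, and apply Proposition 2.4(i) to $W$ with these vectors deleted, using only $\mathsf S_0$. This gives a representative of the term at $W$.

In its $L^2$ norm, each factor $S$ costs at most $\sigma$, and $x_ix_i^\top$ costs $(\mathbb E|x_i|^4)^{1/2}\le\sqrt3\,db_i$. Since $\beta\sigma\le1/2$, the factors $Q_j^{(t)}$ and $G_i^{(t)}$ cost at most $2$ and $2db_i$ in operator norm. Their remainders cost at most $2^{-t}d$ and $2^{1-t}db_i$ in either norm. The linear map $A\mapsto\sum_iD_iAB_i$ in the first sum of (3.8) has norm at most $\|T\|$. Thus
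$$\|\Psi_W-\Phi\|_W\le2^{-t}d\sigma\|T\|+8\cdot2^{-t}d^2\sigma^2\sum_{i,j}w_jb_i\|D_i\|\,\|D_i-D_j\| .$$
By Cauchy–Schwarz and (3.3), the last sum is at most
$$2\sum_ib_i\|D_i\|^2\le2d\Delta\gamma^{-3/2}+2\beta\Delta\nu d\le4\Delta\nu^{3/2}\sqrt d .$$
Consequently $\|\Psi_W-\Phi\|_W\le C_\kappa2^{-t}d^4\Delta\sqrt\nu\le C_\kappa\Delta\sqrt\nu$.

*Step 3: the polynomial part.* Put
$$\bar Q:=\sum_jw_jQ_j^{(t)},\qquad \bar D:=\sum_jw_jD_j-\sum_jw_jG_j^{(t)}SD_j .$$
Then $\Phi=\Phi_1+\Phi_2-\Phi_3$, where
$$\begin{aligned}\Phi_1&=\sum_iD_iS\bar QB_i,\\ \Phi_2&=\sum_iD_iS\bar QD_iS\big(B_i-B_iSB_i+B_iSB_iSG_i^{(t-2)}\big),\\ \Phi_3&=\sum_iD_iS\bar DS\big(B_i-B_iSG_i^{(t-1)}\big).\end{aligned}$$

Apply Proposition 2.4(i), evaluating $\bar Q$ and all the $G_i^{(l)}$ at $\mathsf S_0$. After the brackets and $\bar D$ are expanded, each product has at most four other factors $S$. Evaluate these at $\mathsf S_1,\mathsf S_2,\dots$ in order.

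Let $\Lambda=\sum_{a=0}^t(\beta\|\mathsf S_0\|_{\rm op})^a$. Since $4t\le2q$, we have $\|\Lambda\|_{L^4}\le2$. Also, for $l\le t$,
$$\|\bar Q\|_{\rm op}\le\Lambda,\qquad\|G_i^{(l)}\|\le\Lambda\|B_i\|\le\Lambda\sqrt\nu,\qquad[G^{(l)}]^2\le\Lambda^2\sum_i\|B_i\|^2\le2\Lambda^2\nu d .$$
We now condition on $\mathsf S_0$ and use Proposition 2.4(iii), (2.3) and Lemma 3.2. Up to a factor $C_\kappa$, the conditional $L^2$ norm of $\Phi_1$ is at most $\Lambda\nu^{-1/2}\|T\|\le\Lambda\Delta\sqrt\nu$. For $\Phi_2$ the bound is
$$\Lambda\Big\{\nu^{-1}\Big\|\sum_iD_i\otimes F_i\Big\|+\nu^{-3/2}[F]^2+\nu^{-2}[F]^2\Lambda\sqrt\nu\Big\}\le C\Lambda^2\Delta\sqrt\nu .$$
For $\Phi_3$, each tensor is the product of a sum over $i$ and a sum over $j$, after its factors are reordered. Since $\sum_jw_jD_j=-\bar E/\nu$, the bound is
$$\frac1\nu\Big\{\frac{\|\bar E\|}\nu+\frac{[G^{(t)}][bD]}{\nu^{3/2}}\Big\}\Big\{\|T\|+\frac{[F][G^{(t-1)}]}{\nu^{1/2}}\Big\}\le\frac C\nu\big(\Lambda\sqrt\Delta\big)\big(\Lambda\nu\sqrt{\Delta d}\big)\le C\Lambda^2\Delta\sqrt\nu .$$
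Integrating over $\mathsf S_0$ gives $\|\Phi\|_W\le C_\kappa\Delta\sqrt\nu$. With Step 2, this proves (3.7). ∎

For the lower bounds, fix $U'\sim\mathcal W_d(r,\Theta)$ with $r\ge d$ and $\Theta\succ0$. Write $\tau=\nu/r$ and $\Theta=\tau(I+\Xi)$, so that $\mathbb EU'=\nu I+\nu\Xi$. Define
$$\eta:=\max\{\mathbb EP(W):\ \deg P\le3,\ \mathbb EP(U')=0,\ \operatorname{Var}P(U')=1\}.$$
The next lemma uses neither (1.2) nor any assumption on $\nu$.

**Lemma 3.4.** *One has $\Delta\le C(\eta+\eta^4)$. There is an absolute constant $c_0\in(0,1)$ such that $\eta\le c_0\sqrt d$ implies*
$$\|\Xi\|\le2\eta/\sqrt r\le1/2,\qquad 1/2\le\tau\le2,\qquad d|\tau-1|\le C(\eta+\eta^2). \tag{3.9}$$

*Proof.* By (3.6), $T$ is orthogonal to $I\otimes I$. Hence $\|T\|\le\sum_i\|B_i\|^2\le d^2\nu$. Also $\sum_ib_i\varepsilon_i^2=\sum_ib_i^3-\nu\le\nu^{3/2}$. Thus $\Delta\le2d^2$, which settles the case $\eta>c_0\sqrt d$. Assume now that $\eta\le c_0\sqrt d$, and put $\eta'=\eta+\eta^2$.

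*Linear polynomials.* For $H\in\mathcal S_d$, the variance of $\operatorname{tr}(H\Theta^{-1/2}U'\Theta^{-1/2})$ is $2r\|H\|^2$. Hence $\|(I+\Xi)^{-1}-I\|\le\eta\sqrt{2/r}$. For small $c_0$, this gives the bound on $\Xi$.

*Quadratic polynomials.* Let $\mathcal A$ be a self-adjoint operator on $\mathcal S_d$ with Hilbert–Schmidt norm one. Take $P(x)=\langle x-\nu I,\mathcal A(x-\nu I)\rangle$. The covariance operator of $U'$ has operator norm at most $C\tau\nu$, and $\|\nu\Xi\|^2\le4\tau\nu\eta^2$. Lemma 2.5 therefore gives $\operatorname{Var}P(U')\le C(\tau\nu)^2(1+\eta^2)$. Optimizing over $\mathcal A$ yields
$$\|\operatorname{Cov}W-\operatorname{Cov}U'\|\le C\tau\nu\eta' .$$

Let $Z=\sum_iB_i\otimes B_i-r\Theta\otimes\Theta$, with the convention $(A\otimes A)_{ab,uv}=A_{ab}A_{uv}$. The difference of the covariances has entries $Z'_{ab,uv}=Z_{au,bv}+Z_{av,bu}$. Conversely,
$$2Z_{ab,uv}=Z'_{au,bv}+Z'_{av,bu}-Z'_{ab,uv},$$
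so $\|Z\|\le C\tau\nu\eta'$. Moreover, $\|r\Theta\otimes\Theta-\tau\nu I\otimes I\|\le C\tau\nu\sqrt d\,\|\Xi\|\le C\tau\nu\eta$. It follows that
$$\|T+(1-\tau)\nu I\otimes I\|\le C\tau\nu\eta' .$$
By orthogonality, $\Delta_2$ and $d|1-\tau|$ are both at most $C\tau\eta'$. Since $\eta'\le2c_0d$, we obtain (3.9) and $\Delta_2\le C\eta'$ for small $c_0$. In particular $d\le r\le2\nu$.

*A cubic polynomial.* Take $P(x)=\operatorname{tr}(x-\nu I)^3$. Then $\|\nabla P(x)\|^2\le9d\|x-\nu I\|_{\rm op}^4$. Since $\|\nu\Xi\|\le C\sqrt{\nu d}$, Lemma 2.5 gives $\operatorname{Var}P(U')\le C(\nu d)^3$.

For $x\sim N_d(0,B)$, Wick's formula gives
$$\mathbb E\operatorname{tr}(xx^\top-B)^3=\psi(B):=(\operatorname{tr}B)^3+3\operatorname{tr}B\operatorname{tr}B^2+4\operatorname{tr}B^3 .$$
Third central moments are additive, and Jensen's inequality gives $\psi(B_i)\ge b_i^3\psi(I)$. Hence
$$\mathbb EP(W)=\sum_i\psi(B_i)\ge\nu\psi(I)+(\nu d)^{3/2}\Delta_3 .$$
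On the other hand,
$$\mathbb EP(U')=\nu\tau^2\psi(I+\Xi)+3\nu\operatorname{tr}\big\{\Xi\,\mathbb E(U'-r\Theta)^2\big\}+\nu^3\operatorname{tr}\Xi^3 .$$
Here $|\psi(I+\Xi)-\psi(I)|\le Cd^{5/2}\|\Xi\|$ and $\|\mathbb E(U'-r\Theta)^2\|\le C\nu d^{3/2}$. By (3.9),
$$|\mathbb EP(U')-\nu\psi(I)|\le C\big\{\eta'\nu d^2+\eta\nu^{1/2}d^{5/2}+\eta(\nu d)^{3/2}+\eta^3\nu^{3/2}\big\}\le C\eta'(\nu d)^{3/2}.$$
The definition of $\eta$ now gives $\Delta_3\le C\eta'$. ∎

*Proof of the lower bounds in Theorem 3.1.* Let $P$ attain $\eta$, and put $A=\|P(W)\|_{L^2}\ge\eta$. The variable $P(W)$ is a Gaussian polynomial of degree at most six. By Chebyshev's inequality and (2.4) with $u=A^{1/13}$,
$$1-d_{\rm TV}(W,U')\le\mathbb P[|P(U')|>u]+\mathbb P[|P(W)|\le u]\le CA^{-2/13}. \tag{3.10}$$
For $\Delta\ge1$, Lemma 3.4 gives $A\ge c\Delta^{1/4}$. This proves the second bound in (3.2), which is trivial for $\Delta<1$.

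For the remaining bounds we may assume $d_{\rm TV}(W,U')\le1/2$. Then $A\le C$ by (3.10). By (2.4) and Lemma 2.5, the fourth moments of $P(W)$ and $P(U')$ are bounded. Let $f,g$ be densities of $W,U'$ with respect to a common measure. Two applications of Cauchy–Schwarz give
$$\eta^2\le\int|f-g|\int P^2|f-g|\le C\,d_{\rm TV}(W,U')\,d_{\rm H}(W,U'). \tag{3.11}$$
Hence $d_{\rm TV}(W,U')\ge c\eta^2$. With Lemma 3.4, this completes (3.2). It also gives the lower bound in (3.1) when $\eta>c_0$.

Finally, let $\eta\le c_0$ and assume the hypotheses of (3.1). Then $\Delta\le C\eta$, so $d_{\rm H}(W,U)\le C_\kappa\eta$ by the upper bound. Apply (2.1) to $X=U'$. Twice the matrix inside the norm equals
$$(r-\nu)I-(\Theta^{-1}-I)U'=\nu\Xi-(\Theta^{-1}-I)(U'-r\Theta).$$
By (3.9), $\|\Theta^{-1}-I\|\le C\eta/\sqrt d$. Lemma 2.5 then shows that this matrix has $L^2$ norm at most $C\eta\sqrt\nu$. Thus $d_{\rm H}(U',U)\le C\eta$, and so $d_{\rm H}(W,U')\le C_\kappa\eta$. Inserting this in (3.11) gives
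$$d_{\rm TV}(W,U')\ge c_\kappa\eta\ge c_\kappa\Delta.$$
Taking the infimum over $U'$ finishes the proof. ∎

## 4. Multivariate Satterthwaite approximations

Several examples have scalar weights: $W\cong\sum_j\lambda_jz_jz_j^\top$, with $\lambda_j\ge0$ and independent $z_j\sim N_d(0,\Sigma)$, $\Sigma\succ0$. In this case $\kappa=1$ and $\Delta_2=0$. With $s_l=\sum_j\lambda_j^l$,
$$\nu=\frac{s_1^2}{s_2},\qquad\Delta=d^{3/2}\,\frac{s_1s_3-s_2^2}{s_1s_2^{3/2}}. \tag{4.1}$$
We begin with an example in which both terms of $\Delta$ matter.

### 4.1. Pooled covariance matrices

Let $\hat\Sigma_1,\hat\Sigma_2$ be the sample covariance matrices of independent nonsingular Gaussian samples of sizes $n_1+1$ and $n_2+1$. The multivariate Behrens–Fisher statistic is studentized by
$$W=\frac{\hat\Sigma_1}{n_1+1}+\frac{\hat\Sigma_2}{n_2+1}.$$
Put $\Omega=B_1-B_2$, and let $\Omega_0=\Omega-(\operatorname{tr}\Omega/d)I$ be its traceless part.

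**Corollary 4.1.** *If $n:=\min\{n_1,n_2\}\ge Cd$, then*
$$\mathcal D(W)\asymp d_{\rm TV}(W,U)\asymp\min\Big\{1,\ \|\Omega\|\,\|\Omega_0\|+\frac{b_1b_2(\operatorname{tr}\Omega)^2}{\sqrt{nd}}\Big\}.$$
*The constants depend only on an upper bound for $\max\{n_1,n_2\}/n$.*

*Proof.* Let $N=n_1+n_2$. Then $n\le\nu\le N$, and (1.2) is vacuous. We have
$$\sum_kn_kB_k\otimes B_k=\frac{\nu^2}NI\otimes I+\frac{n_1n_2}N\Omega\otimes\Omega .$$
Projecting orthogonally to $I\otimes I$ gives
$$\Delta_2=\frac{n_1n_2}{N\nu}\big\{\|\Omega\|^4-(\operatorname{tr}\Omega)^4/d^2\big\}^{1/2}\asymp\|\Omega\|\,\|\Omega_0\|.$$
Also $\sum_kn_kb_k(b_k-1)^2=n_1n_2b_1b_2(b_1-b_2)^2/\nu$. Apply Theorem 3.1. ∎

**Remark 4.2.** For two fixed non-proportional covariances and comparable sample sizes, the error does not tend to zero for any choice of Wishart parameters. With many groups, a large dimension can help. Take $K=d\ge2$, $n_k=n/d$ and $\Sigma_k=I+\theta u_ku_k^\top$, where $(u_k)$ is an orthonormal basis and $0\le\theta\le1$. Then $\nu=n$, $\Delta_3=0$, and
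$$\Delta_2=\frac{\theta^2\sqrt{d-1}}{d(1+\theta/d)^2}.$$
For all $n\ge Cd$ the error has exact order $\theta^2/\sqrt d$, whatever the sample size.

### 4.2. Sample covariance of a stationary Gaussian time series

Let $(X_t)$ be a centred Gaussian series in $\mathbb R^d$ with $\operatorname{Cov}(X_t,X_{t+h})=\rho_h\Sigma$, where $\rho_0=1$ and $\Sigma\succ0$. The matrix $W=\sum_{t=1}^nX_tX_t^\top$ has scalar weights, namely the eigenvalues of $\Gamma_n=(\rho_{a-b})_{a,b\le n}$.

**Corollary 4.3.** *(i) Let $(\rho_h)$ be fixed and absolutely summable, with $\rho_h\ne0$ for some $h\ne0$. For $n/d$ large enough,*
$$\mathcal D(W)\asymp d_{\rm TV}(W,U)\asymp\min\{1,\sqrt{d^3/n}\},$$
*with constants depending on $(\rho_h)$. If $n\to\infty$ and $d^3/n\to\infty$, then $\mathcal D(W)\to1$.*

*(ii) If $\rho_h=\rho^{|h|}$ with $|\rho|\le1/2$, and $n\ge Cd$, then, with absolute constants,*
$$\mathcal D(W)\asymp d_{\rm TV}(W,U)\asymp\min\{1,\rho^2\sqrt{d^3/n}\}.$$

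*Proof.* (i) By Szegő's theorem, $s_l/n$ converges to the mean $\mu_l$ of $(\sum_h\rho_he^{ihx})^l$ over $[-\pi,\pi]$. The spectral density is continuous and nonconstant, so $\mu_1\mu_3>\mu_2^2$. Use (4.1) and Theorem 3.1.

(ii) The eigenvalues lie in $[1/3,3]$ and have mean one. Hence
$$s_1s_3-s_2^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j(\lambda_i-\lambda_j)^2\asymp n\|\Gamma_n-I\|^2\asymp n^2\rho^2,$$
and (4.1) applies. ∎

**Remark 4.4.** For fixed serial dependence, an effective sample size reproduces the law of the sample covariance matrix exactly in the range $d=o(n^{1/3})$. When $d$ is a small fixed fraction of $n$, part (ii) gives the necessary and sufficient condition $\rho=o(n^{-1/2})$.

### 4.3. High-dimensional repeated-measures designs

Let $X_1,\dots,X_n$ be independent $N(\mu,\Sigma)$ vectors. Let $\mathbf T$ be an orthogonal projection with $\mathbf T\mu=0$ and $\mathbf T\Sigma\ne0$. The Gram matrix $W=(X_a^\top\mathbf TX_b)_{a,b\le n}$ determines the ANOVA-type statistic and the usual estimators of its degrees of freedom. It has dimension $n$ and scalar weights, with $s_l=\operatorname{tr}\{(\mathbf T\Sigma)^l\}$.

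Let $\mathsf G$ be a symmetric $n\times n$ matrix with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it.

**Corollary 4.5.** *If $\nu=s_1^2/s_2\ge Cn$ and $U\sim\mathcal W_n(\nu,(s_2/s_1)I)$, then*
$$d_{\rm TV}(W,U)\asymp\min\Big\{1,\ n^{3/2}\frac{s_1s_3-s_2^2}{s_1s_2^{3/2}}\Big\}.$$
*With no restriction on $\nu$,*
$$d_{\rm TV}\Big(\frac{W-s_1I}{\sqrt{s_2}},\mathsf G\Big)\le Cn^{3/2}\frac{s_3}{s_2^{3/2}} .$$

*Proof.* The first statement is Theorem 3.1 with (4.1). For the second, append $J$ weights equal to $J^{-3/4}$ and let $J\to\infty$. Then $\nu\to\infty$ and $\Delta\to n^{3/2}s_3/s_2^{3/2}$. Centre and scale the enlarged sum and its Wishart approximation by the same affine map. The former converges in law to $(W-s_1I)/\sqrt{s_2}$, and the latter to $\mathsf G$. Total variation is jointly lower semicontinuous under weak convergence, so (3.1) gives the claim. ∎

**Remark 4.6.** The first upper bound applies at once to every statistic of $W$, including those with estimated degrees of freedom. The second is the anisotropic central limit theorem with the diagonal retained, conjectured in Remark 2.5 of Brennan et al. (2022).

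## 5. Outlook

Theorem 3.1 leaves three questions open.

First, by (3.2) the condition $\Delta\to0$ is always necessary for a Wishart approximation to be asymptotically exact. We have not proved that it is sufficient when summands with few degrees of freedom are arbitrarily ill-conditioned, or when $d\le\nu<C_\kappa d$.

Second, our constants are not suitable for numerical use. It would be useful to know the limit of the distance when $\Delta$ is of order one.

Third, total variation controls all statistics of $W$ simultaneously. A single statistic, such as a determinant or Hotelling's quadratic form, may be well approximated over a wider range of dimensions.

## Appendix A. Proofs from Section 2

We use a standard net bound. There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|A\|_{\rm op}\le2\max_{u\in\mathcal N}|u^\top Au|$ on $\mathcal S_d$. For random $A\in\mathcal S_d$ and $a\ge1$, this gives
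$$\big\|\,\|A\|_{\rm op}\big\|_{L^a}\le2\cdot9^{d/a}\sup_{|u|=1}\|u^\top Au\|_{L^a}. \tag{A.1}$$

*Proof of Proposition 2.2.* Consider a density $e^{-\varphi}$ on an open convex set, with $\nabla^2\varphi\succ0$. The inequality of Brascamp and Lieb (1976) states that
$$\operatorname{Var}h\le\mathbb E\langle(\nabla^2\varphi)^{-1}\nabla h,\nabla h\rangle$$
for square-integrable $h\in C^1$. The Hessian form of $-\log g$ at $x$ is $\frac12(\nu-d-1)\operatorname{tr}(x^{-1}Hx^{-1}H)$. Since $\operatorname{tr}(\nabla h\,x\nabla h\,x)\le\|\nabla h\,x\|^2$,
$$\operatorname{Var}h(U)\le\frac{2}{\nu-d-1}\,\mathbb E\|\nabla h(U)\,U\|^2 .$$
Take $h=(f/g+\epsilon)^{1/2}$ and let $\epsilon\downarrow0$. With $\alpha=\int\sqrt{fg}$, we obtain
$$1-\alpha^2\le\frac{\mathbb E\|\nabla\log(f/g)(X)\,X\|^2}{2(\nu-d-1)} .$$
As $d_{\rm H}^2=2(1-\alpha)\le2(1-\alpha^2)$, this proves (2.1).

For (2.2), note that
$$2g\,\nabla(f/g)\,x=2(\nabla f)x+\{x-(\nu-d-1)I\}f .$$
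We have $\sum_b\nabla_{ab}x_{bu}=\frac{d+1}2\delta_{au}$. Integration by parts therefore gives, for $S\succ0$,
$$\int2g\,\nabla(f/g)\,x\,e_S(x)\,dx=\mathbb E[\{(I+S)X-\nu I\}e_S(X)].$$
If $R$ represents $\Psi_X$, uniqueness of Laplace transforms yields $2\nabla\log(f/g)(X)\,X=\mathbb E[R\mid X]$. Now apply (2.1). ∎

*Proof of Lemma 2.3.* The density $f$ of $V$ is proportional to $\det(v)^pe^{-\operatorname{tr}v/2}\mathbf 1_{\{v\succ0\}}$. It is $C^{p-1}$ on $\mathcal S_d$. Set $P^\sharp=P(2\nabla)f/f$, which is square-integrable because $2q\le p$. Integration by parts gives
$$\int P^\sharp(v)f(v)e_S(v)\,dv=P(S)\det(I+S)^{-m/2}$$
for complex symmetric $S$ with $\operatorname{Re}S\succ-I$. This proves the first identity.

For $z\in\mathbb R^{d\times2p}$, put $A_z=(zz^\top-I)/2$. A Gaussian integral shows that $1/f(v)$ is a constant multiple of $\int e_{A_z}(v)^2\,dz$ for $v\succ0$. By the theorems of Tonelli and Plancherel, there is a constant $a_d>0$, independent of $P$, such that
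$$\mathbb E|P^\sharp(V)|^2=\int_{v\succ0}\frac{|P^\sharp f|^2}{f}=a_d\int\!\!\int_{\mathcal S_d}\frac{|P(A_z+\mathrm iA)|^2}{|\det(I+A_z+\mathrm iA)|^m}\,dA\,dz .$$
Taking $P=1$ shows that $a_d|\det(I+A_z+\mathrm iA)|^{-m}$ is a probability density in $(z,A)$. Under this density, $\mathsf S:=A_z+\mathrm iA$ satisfies the second identity. By polarization, $\mathbb EP(\mathsf S)=\mathbb EP^\sharp(V)=P(0)$, so $\mathsf S$ is centred.

For the moment bound, fix a nonzero $H\in\mathcal S_d$. Put
$$\xi=\partial_H\log f,\qquad\zeta^2=-\partial_H\xi=p\operatorname{tr}\{(v^{-1}H)^2\}\le p\|v^{-1}\|_{\rm op}^2\|H\|^2 .$$
For $v\succ0$ and small real $y$,
$$f(v+yH)/f(v)=\det(I+yv^{-1}H)^pe^{-y\operatorname{tr}H/2}.$$
The right side is entire in $y$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, its modulus is at most $\exp(|y||\xi|+|y|^2\zeta^2/2)$. Cauchy's estimate on the circle $|y|=l/(|\xi|+\sqrt l\,\zeta)$ gives
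$$|\partial_H^lf/f|\le C^l(|\xi|+\sqrt l\,\zeta)^l .$$
For $l\le q$, the function $\xi^{2l-1}f$ extends by zero to a $C^1$ function. Hence $\mathbb E\xi^{2l}=(2l-1)\mathbb E[\xi^{2l-2}\zeta^2]$. Hölder's inequality then gives $\|\xi\|_{L^{2l}}\le\sqrt{2l}\,\|\zeta\|_{L^{2l}}$. Applying the isometry to $P(S)=(\operatorname{tr}HS)^l$, we obtain
$$\|\operatorname{tr}(H\mathsf S)\|_{L^{2l}}\le C\sqrt l\,\|\zeta\|_{L^{2l}} .$$
For a unit vector $u$, we have $1/(u^\top V^{-1}u)\sim\chi^2_{2p+2}$. Thus $\|u^\top V^{-1}u\|_{L^{2q}}\le(2p+2-4q)^{-1}\le1/p$. By (A.1), $\|\zeta\|_{L^{2q}}\le C\|H\|/\sqrt p$. Since $m\le Cp$, the claim follows. ∎

*Proof of Proposition 2.4.* Write $V_a=\sum_jL_j^{1/2}V^{(j)}L_j^{1/2}$, with independent $V^{(j)}\sim\mathcal W_d(m,I)$. Let $\mathcal M(H)=\sum_jL_jHL_j$. By assumption, $\mathcal M\succeq(\omega/m)\,\mathrm{Id}$ on $\mathcal S_d$.

In particular, $V_a$ is a surjective linear image of $(V^{(j)})_j$. The joint density of the $V^{(j)}$ is $C^1$, and it decays exponentially together with its gradient. Integrating along fibres shows that $V_a$ has a bounded $C^1$ density with bounded gradient. Convolution preserves this property, so it holds for $X$.

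Put $S^{(j)}=L_j^{1/2}SL_j^{1/2}$. Then
$$e_S(V_a)=\prod_je_{S^{(j)}}(V^{(j)}),\qquad S=\mathcal M^{-1}\Big(\sum_jL_j^{1/2}S^{(j)}L_j^{1/2}\Big).$$
Define $\mathsf S_a$ by the second formula, with the $S^{(j)}$ replaced by independent copies $\mathsf S^{(j)}$ of the matrix in Lemma 2.3. Do this independently for each $a$. The same formula turns $P$ into a polynomial of degree at most $q$ in all the variables $S^{(j)}$. Both identities of Lemma 2.3 tensorize by independence. They give a representative, linear in $P$, with second moment $\mathbb E\|P(\mathsf S_0,\dots,\mathsf S_4)\|^2$. Conditioning on $X$ proves (i).

For $H\in\mathcal S_d$, put $H_j=L_j^{1/2}\mathcal M^{-1}(H)L_j^{1/2}$. Then
$$\operatorname{tr}(H\mathsf S_a)=\sum_j\operatorname{tr}(H_j\mathsf S^{(j)}),\qquad\sum_j\|H_j\|^2=\langle H,\mathcal M^{-1}H\rangle\le\frac m\omega\|H\|^2 .$$
The summands are independent and centred. By Lemma 2.3, their even absolute moments up to order $2q$ are dominated by those of $N(0,C\|H_j\|^2/m)$. Symmetrize the real and imaginary parts of the sum, expand their even powers, and compare term by term with a Gaussian sum. This gives
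$$\|\operatorname{tr}(H\mathsf S_a)\|_{L^{2l}}\le C\sqrt{l/\omega}\,\|H\|,\qquad1\le l\le q. \tag{A.2}$$
Taking $l=q$ and applying (A.1) to the real and imaginary parts of $\mathsf S_a$ proves (ii).

For $l=1$, (A.2) extends to all complex matrices $H$, because $\mathsf S_a$ is symmetric. Each entry of the matrix in (iii) is a multilinear form in $\mathsf S_1,\dots,\mathsf S_l$. Condition successively on these independent matrices. The second moment of the form is then at most $(C/\omega)^l$ times the sum of the squared moduli of its coefficients. Over all entries, these coefficients are exactly the entries of the tensor in (iii). ∎

*Proof of Lemma 2.5.* Write $U'=\Theta^{1/2}V\Theta^{1/2}$ with $V\sim\mathcal W_d(r,I)$. For a unit vector $u$ we have $u^\top Vu\sim\chi_r^2$, and $\|\chi_r^2-r\|_{L^a}\le C(\sqrt{ar}+a)$. The first bound follows from (A.1) with $a=4d$.

In the Bartlett decomposition $V=LL^\top$, the triangular factor has density proportional to $e^{-\|L\|^2/2}\prod_jL_{jj}^{r-j}$ on the set where all $L_{jj}>0$. Since $r\ge d$, the Hessian of its potential dominates the identity. In particular $L$ is log-concave, and the second bound follows from (2.4).

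The Brascamp–Lieb inequality for $L$ gives
$$\operatorname{Var}P(U')\le4\|\Theta\|_{\rm op}^2\,\mathbb E\big[\|V\|_{\rm op}\|\nabla P(U')\|^2\big].$$
By the first bound, $\|V\|_{\rm op}$ has $L^2$ norm at most $Cr$. The variable $\|\nabla P(U')\|^2$ is a polynomial of degree at most eight in $L$. Cauchy–Schwarz and (2.4) give the third bound. ∎
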